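# The price of nesting in process-constrained batch Bayesian optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In process-constrained batch Bayesian optimisation, all experiments in a batch share the values of some variables. Vellanki et al. introduced the problem with two algorithms, *pc-BO(basic)* and *pc-BO(nested)*, and argued that the second has sublinear regret. We show that, in expectation, this cannot be improved to $O(T^{1-c})$ for any $c>0$. Let the objective on a cube be drawn from the algorithm's own squared exponential prior, and let every observation passed to either loop carry independent Gaussian noise. For any fixed batch size $K\ge2$ and confidence level, the expected regret of pc-BO(nested) after $T$ batches is $T^{1-o(1)}$, while that of pc-BO(basic) is $\tilde O(\sqrt T)$. The lower bound survives polylogarithmic inflation of the confidence parameters, and it survives solving the inner problem exactly. With exact inner solutions and logarithmic confidence parameters, it extends to Matérn priors of smoothness $\nu>2$. We also find the best worst-case regret, over a ball of the kernel's Hilbert space, of any outer loop that sees only noisy inner optimal values. For all these kernels it is $\Theta(T^{(p+2)/(p+4)})$, where $p$ is the number of constrained variables.

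## 1 Introduction

A furnace can treat several samples for different durations, but only at one temperature at a time. Vellanki et al. [1] modelled such experiments as *process-constrained batches*. Their algorithm pc-BO(nested) uses two Gaussian processes (GPs). An inner GP models the whole objective and picks the durations. An outer GP sees only the best value in each batch and picks the temperature.

Keeping only the best value can discard the most useful evidence. Consider a treatment of duration $u\in[0,1]$ that helps in a narrow window of temperatures $x$ around an unknown $w$, and does harm elsewhere:

$$f(x,u)=u\,\big(\varepsilon-(x-w)^2\big),\qquad \max_u f(x,u)=\max\{0,\ \varepsilon-(x-w)^2\}.$$

The damaged samples trace out a parabola that points to $w$. Outside the window, however, the best sample is always the untreated one, and it says nothing about $w$. Maximising over $u$ has turned a cubic polynomial into an arbitrarily narrow bump. We show that a GP prior produces such objectives often enough to determine the exponent of the expected regret.

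Formally, we maximise $f$ on $\mathcal X=[0,1]^p\times[0,1]^q$, where $p,q\ge1$ and $d=p+q$. Batch $t$ consists of $K\ge2$ points $(x_t,u_{t,0}),\dots,(x_t,u_{t,K-1})$. The *profile* and the regret are

$$g(x)=\max_u f(x,u),\qquad R_T=\sum_{t=1}^T\big(\max g-g(x_t)\big).$$

This is the outer regret studied in [1]. It is at most the cumulative regret of the best point in each batch, so our lower bounds apply to that quantity too.

Our main result, Theorem 1, concerns the squared exponential (SE) prior with independent noise in the two loops. For fixed batch size and confidence level, it gives

$$\mathbb E R_T\ge T\exp\big(-(\log\log T)^C\big)$$

for pc-BO(nested). A standard argument gives $\tilde O(\sqrt T)$ for pc-BO(basic), so the theoretical ranking in [1] is reversed. Theorems 2 and 3 assume exact inner solutions. They treat Matérn priors with $\nu>2$, and the worst case for arbitrary outer rules.

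## 2 Related background

### 2.1 Bayesian optimisation

Let $k$ be a kernel with $k(z,z)=1$ and reproducing kernel Hilbert space (RKHS) $(\mathcal H,\|\cdot\|)$. Let $\sigma^2>0$ be the noise variance. The SE kernel is $\exp(-|z-z'|^2/2\ell^2)$. After observations at $z_1,\dots,z_n$, write $\mu_n$ and $\sigma_n$ for the posterior mean and standard deviation, and put $\bar\sigma_n=\max_z\sigma_n(z)$. Define the operator $V_n$ on $\mathcal H$ by

$$\|h\|_{V_n}^2=\langle h,V_nh\rangle=\|h\|^2+\sigma^{-2}\sum_{i\le n}h(z_i)^2 .$$

Then $\sigma_n(z)=\sup\{h(z):\|h\|_{V_n}\le1\}$. The information gain $\gamma_n$ is the maximum of $\frac12\log\det V_n$ over designs. Throughout, $c$ and $C$ are positive constants that may change from line to line. We use three standard facts.

**Variance sums** [2]. We have $\log\det V_n=\sum_i\log(1+\sigma^{-2}\sigma_{i-1}^2(z_i))$. Extra observations only reduce variance, so for any set $I$ of indices,

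$$\sum_{i\in I}\sigma_{i-1}^2(z_i)\le C\gamma_{|I|}.\tag{1}$$

For the SE kernel, $\gamma_n\le C\log^{d+1}n$ for $n\ge2$.

**Self-normalised concentration** [3]. Let the points be chosen adaptively, with independent noise $\epsilon_i\sim N(0,\sigma^2)$. With probability at least $1-\delta'$, for all $n$,

$$\Big\|\sigma^{-2}\sum_{i\le n}\epsilon_ik(z_i,\cdot)\Big\|^2_{V_n^{-1}}\le2\gamma_n+2\log(1/\delta').$$

On this event, whenever the observations equal $h(z_i)+e_i+\epsilon_i$ with $h\in\mathcal H$, the triangle inequality gives

$$\|\mu_n-h\|_{V_n}\le\|h\|+\sigma^{-1}\Big(\sum_{i\le n} e_i^2\Big)^{1/2}+\sqrt{2\gamma_n+2\log(1/\delta')}.\tag{2}$$

**Interpolation** [4]. On a cube, $\|\nabla h\|_\infty\le C\|h\|_\infty^{0.99}\|h\|_{C^{100}}^{0.01}$. The unit ball of the SE space is bounded in $C^{100}$. Applying the inequality to functions with $\|h\|_{V_n}\le1$ gives, for the SE kernel,

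$$\operatorname{Lip}(h)\le C\bar\sigma_n^{0.99}\|h\|_{V_n},\qquad \operatorname{Lip}(\sigma_n)\le C\bar\sigma_n^{0.99}.\tag{3}$$

### 2.2 Batch and nested methods

Both algorithms of [1] adapt GP-UCB-PE [5], which follows one upper confidence bound (UCB) point with points of maximal variance. Grimm et al. [7] give Thompson sampling variants for process constraints and evaluate them empirically. Hammond et al. [8] fit an outer GP to exactly computed inner optimal values in grey-box optimisation. Chew et al. [9] prove regret bounds for bilevel problems using GPs on the joint space.

The analysis in [1] applies GP confidence bounds to both $f$ and $g$. But when $f$ is a GP sample, $g$ is not one. We know of no earlier lower bound that measures the consequence.

### 2.3 Induced vs. imposed misspecification

Lower bounds for kernel bandits usually hide a bump where the algorithm seldom looks [10]. Work on misspecification lets an adversary perturb the objective away from the model [11, 12]. Closest in spirit are the results that low regret on smooth functions forces high regret on rougher ones [13, 14]. Taking a maximum with zero is also known to hide the optimum in ReLU bandits [15]. We borrow these ideas.

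In those works the hard function is chosen adversarially. In Theorems 1 and 2 the prior on $f$ is correct, and the algorithm creates the misspecification itself. We must therefore bound the prior probability of the hard objectives. For Theorem 1 we must also control the inner loop, which does learn where the bump is, and whose errors could pass that information to the outer loop.

## 3 Proposed lower bound

From now on, subscripts count batches. The inner GP $(\mu_t,\sigma_t)$ has kernel $k$ on $\mathcal X$. The outer GP $(\mu^c_t,\sigma^c_t)$ has kernel $k_c(x,x')=k((x,0),(x',0))$ and information gain $\gamma^c_n\le\gamma_n$. Both start with mean zero and no data, and both use the true noise variance. Put

$$U_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1},\qquad U^c_t=\mu^c_{t-1}+\sqrt{\beta^c_t}\,\sigma^c_{t-1}.$$

---

**Algorithm** pc-BO(nested) [1]. For $t=1,2,\dots$:

1. Choose $x_t\in\arg\max_xU^c_t(x)$.
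2. Choose $u_{t,0}\in\arg\max_uU_t(x_t,u)$.
3. For $j=1,\dots,K-1$, choose $u_{t,j}$ to maximise the inner variance at $(x_t,u)$, given all points chosen so far.
4. Give the inner GP the values $f(x_t,u_{t,j})+\epsilon_{t,j}$.
5. Give the outer GP the *report* $y_t=m_t+\epsilon_t$, where $m_t=\max_jf(x_t,u_{t,j})$.

---

The pseudocode in [1] omits noise, and the analysis there adds it. We take all the noise terms to be independent $N(0,\sigma^2)$. Ties are broken by a fixed measurable rule that depends only on the function being maximised.

We say that *reports are exact* if step 5 uses $m_t=g(x_t)$ instead, as in equation (3) of [1]. The algorithm pc-BO(basic) has no outer GP and chooses $(x_t,u_{t,0})\in\arg\max U_t$.

We allow any deterministic confidence parameters such that, for a constant $b\ge1$,

$$4\log t\le\beta_t,\ \beta^c_t\le b\log^b(et)+b\log(1/\delta).\tag{4}$$

This includes the schedule $2\log(t^{d/2+2}\pi^2/3\delta)$ of [1], also with $p$ or $q$ in place of $d$.

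**Theorem 1.** *Let $k$ be the SE kernel, let $f\sim GP(0,k)$, and assume (4). There are $C$ and $T_0$, depending only on $p,q,\ell,\sigma,b$, such that for $T\ge T_0$, $\delta\in[1/T,1)$ and $2\le K\le\log T$, pc-BO(nested) satisfies*

$$\mathbb P\Big(R_T\ge\frac{T}{(\log T)^C}\Big)\ge\exp\Big(-\Big(1+\frac{\log(1/\delta)}K\Big)(\log\log T)^C\Big).$$

*With exact reports, the bound holds without the term $\log(1/\delta)/K$. In both cases, $\mathbb ER_T=T^{1-o(1)}$ for fixed $K$ and $\delta$.*

The theorem also limits high-probability guarantees. Inequality (6) of [1] implies $R_T\le C\sqrt{T\beta^c_T\gamma^c_T}$. For $\delta=1/T$ and $K=\lfloor\log T\rfloor$, this fails under the prior with probability $T^{-o(1)}$, which is far larger than $\delta$.

### 3.1 Regret analysis for pc-BO(nested)

We compare the algorithm with a *reference run*, in which the outer loop is cut off from the inner one. Fix $h\in\mathcal H$ with $h(\cdot,0)=0$. Draw $F\sim GP(0,k)$ and put $G=F(\cdot,0)$. Run the algorithm on $f=F+h$, but give the outer GP the value $G(x_t)+\epsilon_t$ in step 5. Call this law $Q$, and define the discrepancy

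$$\mathcal E=\sum_{t\le T}\big(m_t-f(x_t,0)\big)^2 .$$

Under $Q$, the sequence $(x_t)$ does not depend on $h$. Moreover, the outer GP is the true posterior of $G$ given the outer data.

**Lemma 1.** *For any kernel, if $Q(R_T\ge r,\ \mathcal E\le H)\ge\pi_0$, then*

$$\mathbb P(R_T\ge r)\ge\pi_0^2\exp(-\|h\|^2-H/\sigma^2).$$

*Proof.* View $\mathbb P$ and $Q$ as laws of $f$ and the observations. Let $\theta_0=\|h\|$, and let $\zeta_0$ be the standard normal coordinate of $f$ along $h$. For $t\ge1$, let $\theta_t=(f(x_t,0)-m_t)/\sigma$ and $\zeta_t=(y_t-m_t)/\sigma$. The inner observations have the same conditional laws in both runs, so the Cameron–Martin formula [18] gives

$$Z=\frac{dQ}{d\mathbb P}=\exp\sum_{t=0}^T\big(\theta_t\zeta_t-\theta_t^2/2\big).$$

Under $\mathbb P$, each $\zeta_t$ with $t\ge1$ is standard normal given $f$ and the earlier observations, and these determine $\theta_t$. Hence $Z^2\exp(-\sum\theta_t^2)=\exp\sum(2\theta_t\zeta_t-2\theta_t^2)$ has mean one. For the event $E$ in the hypothesis, Cauchy–Schwarz gives

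$$Q(E)^2\le\mathbb P(E)\,\mathbb E[Z^2\mathbf 1_E]\le\mathbb P(E)\exp(\|h\|^2+H/\sigma^2).\qquad\square$$

**The hard objectives.** Let $T$ be large, and set

$$L=\log T,\qquad\lambda=\log L,\qquad\Delta=L^{-200(d+b+2)},\qquad T_1=2\lceil\exp(\lambda^{d+2})\rceil .$$

Then $K\le T_1\le T$, and $T_1$ eventually exceeds every fixed power of $1/\Delta$.

The SE kernel equals $\sum_\alpha\psi_\alpha(z)\psi_\alpha(z')$, where $\alpha$ ranges over multi-indices and

$$\psi_\alpha(z)=e^{-|z|^2/2\ell^2}\frac{z^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}} .$$

So we may write $F=\sum\xi_\alpha\psi_\alpha$ with independent standard normal $\xi_\alpha$. Let $i_0=\lceil2\log(1/\Delta)\rceil$, and let $\mathcal S$ be the event

$$|\xi_0-\Delta|\le\Delta^2,\qquad|\xi_\alpha|\le\Delta^2\ \ (1\le|\alpha|\le i_0),\qquad|\xi_\alpha|\le|\alpha|\ \ (|\alpha|>i_0).$$

For $N\in\{T_1,T\}$, let $F_N$ be the series truncated at degree $\lceil2\log N\rceil$. The supplementary material shows that $Q(\mathcal S)\ge\exp(-C\lambda^{d+1})$, and that on $\mathcal S$,

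$$\|F-\Delta\psi_0\|_{C^1}\le C\Delta^2,\qquad\|F-F_N\|_{C^1}\le N^{-2},\qquad\|F_N\|\le C(\log N)^{d/2+1}.\tag{5}$$

In particular, $0\le F\le2\Delta$ and $|\nabla F|\le C\Delta$ on $\mathcal S$.

Let $\rho=\Delta^{0.4}$ and $\Gamma=(2\rho\mathbb Z)^p\cap[0,1]^p$, so that $|\Gamma|\le\Delta^{-p}$. The open balls $B_w$ of radius $\rho$ about the points $w\in\Gamma$ are disjoint. With $c_0=\min_{\mathcal X}\psi_0$ and $|u|_1$ the sum of the coordinates of $u$, define

$$h_w(x,u)=\psi_0(x,u)\,|u|_1\,\big(4\Delta/c_0-|x-w|^2\big),\qquad f_w=F+h_w .$$

The function $h_w$ is $\psi_0$ times a cubic with bounded coefficients, so $\|h_w\|\le C$. Let $g_w$ be the profile of $f_w$. On $\mathcal S$,

$$\max g_w\ge4\Delta,\qquad0\le g_w-G\le C\Delta,\qquad f_w(x,u)\le G(x)-c\Delta^{0.8}|u|_1\ \text{ for }x\notin B_w.\tag{6}$$

The first bound follows by taking $x=w$ and $u$ a coordinate vector. The second uses $h_w\le C\Delta$. The third uses $\rho^2=\Delta^{0.8}\gg\Delta$, and it shows that $g_w=G$ outside $B_w$.

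**The noise event.** Perform the reference runs for all $w\in\Gamma$ with the same $F$ and the same outer noise, so that they share $(x_t)$. Conditionally on $F$, apply the concentration bound with $\delta'=\Delta^{p+1}$ to the outer GP and to each inner GP. The intersection $\mathcal N$ of these events satisfies $Q(\mathcal N\mid\mathcal S)\ge1-2\Delta$.

Now use (2) with $h=F_N(\cdot,0)$ for the outer GP, and with $h=F_N+h_w$ for the inner ones. The first $N$ batches contain at most $N^2$ observations, so $\sum e_i^2\le1$. Also $\log(1/\delta')\le\log N$. Put

$$W_N=C(\log N)^{d/2+1}+\max_{t\le N}\sqrt{\max(\beta_t,\beta^c_t)}.$$

By (2), (3) and (5), on $\mathcal S\cap\mathcal N$ we have, for $N\in\{T_1,T\}$ and $t\le N$,

$$|U^c_t-G|\le W_N\sigma^c_{t-1}+N^{-2},\qquad|U_t-f_w|\le W_N\sigma_{t-1}+N^{-2},\tag{7}$$

$$\operatorname{Lip}(U_t-f_w)\le CW_N\bar\sigma_{t-1}^{0.99}+N^{-2}.\tag{8}$$

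Our choice of parameters gives

$$W_T,\ \gamma_T\le\Delta^{-0.005},\qquad\gamma_{T_1K}\le\lambda^C,\qquad W_{T_1}^2\le\lambda^C+C\log(1/\delta).\tag{9}$$

We first show that the outer loop neglects one of the balls.

**Lemma 2.** *On $\mathcal S\cap\mathcal N$, there is a $w\in\Gamma$ such that $x_t\in B_w$ for at most $\Delta^{-1.8}$ rounds $t\le T$.*

*Proof.* Let $\tau$ be the last index in $\{0,\dots,T\}$ with $\bar\sigma^c_\tau\ge\Delta^{1.05}$. It exists because $\bar\sigma^c_0=1$. By (3), $\sigma^c_\tau\ge\Delta^{1.05}/2$ within distance $c\Delta^{0.0105}$ of its maximiser. This neighbourhood contains a cube $A\subset[\Delta^{0.02},1]^p$ of side $\Delta^{0.02}$.

Any round $t\le\tau+1$ with $x_t\in A$ has $\sigma^c_{t-1}(x_t)\ge\Delta^{1.05}/2$. By (1) and (9), there are at most $C\Delta^{-2.105}$ such rounds.

For $\tau+2\le t\le T$, (7) gives $|U^c_t-G|\le2\Delta^{1.045}$ everywhere. By (5), $G(0)-G(x)\ge c\Delta^{1.04}$ for $x\in A$. So $U^c_t(0)>U^c_t(x)$ on $A$, and $x_t\notin A$.

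The cube $A$ contains at least $c\Delta^{-0.38}$ of the disjoint balls. One of them is therefore visited at most $C\Delta^{-1.725}\le\Delta^{-1.8}$ times. $\square$

The next two lemmas show that both GPs are accurate everywhere by time $T_1$.

**Lemma 3.** *$Q(\bar\sigma^c_{T_1}\le4\Delta\mid\mathcal S)\to1$ as $T\to\infty$, uniformly in $K$ and $\delta$.*

*Proof.* Let $\tau$ be the first $t>T_1/2$ with $\sigma^c_{t-1}(x_t)\le\Delta$. By (1), at most $C\Delta^{-2.005}<T_1/2$ rounds up to $T$ violate this inequality, so $\tau\le T_1$. Let $\bar x$ maximise $\sigma^c_{\tau-1}$, and write $\beta=\beta^c_\tau$.

The event $\{\tau=t\}$, and on it the points $\bar x$ and $x_\tau$, are determined by the first $t-1$ outer observations. Without conditioning on $\mathcal S$, the outer GP is the true posterior. Hence

$$|G-\mu^c_{\tau-1}|\le\tfrac12\sqrt\beta\,\sigma^c_{\tau-1}\quad\text{at both }\bar x\text{ and }x_\tau,$$

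except with probability at most $2(T_1/2)^{-1/2}$, by the Gaussian tail bound and $\beta\ge4\log(T_1/2)$. This probability is at most $2\exp(-\lambda^{d+2}/2)=o(Q(\mathcal S))$. Outside the exceptional event,

$$G(\bar x)+\tfrac12\sqrt\beta\,\bar\sigma^c_{\tau-1}\le U^c_\tau(\bar x)\le U^c_\tau(x_\tau)\le G(x_\tau)+\tfrac32\sqrt\beta\,\Delta .$$

On $\mathcal S$ we have $0\le G\le2\Delta$, so $\bar\sigma^c_{T_1}\le\bar\sigma^c_{\tau-1}\le3\Delta+4\Delta/\sqrt\beta\le4\Delta$. $\square$

The following deterministic lemma uses the variance comparison of [5] and a determinant comparison as in [6].

**Lemma 4.** *Let $s_t=\max_u\sigma_{t-1}(x_t,u)$. For every $n\ge1$ and $W>0$,*

$$\bar\sigma_n^2\le(1+C\gamma_{nK})(\bar\sigma^c_n)^2,\qquad\sum_{t\le n}\min(1,W^2s_t^2)\le C\gamma_{nK}(1+W^2/K).$$

*Proof.* Let $v_t=\max_u\sigma_t(x_t,u)$. Each of the $K-1$ points in step 3 has variance at least $v_t^2$ when it is chosen. By (1), $\sum_{t\le n}v_t^2\le C\gamma_{nK}/K$.

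Take $h$ with $\|h\|_{V_n}\le1$ for the inner GP, and fix $u$. The kernel on the slice at $u$ is $k_c$, so $h(\cdot,u)$ has $k_c$-norm at most one. Also $|h(x_t,u)|\le\sigma_n(x_t,u)\le v_t$ for $t\le n$. The variational formula for $\sigma^c_n$ now gives

$$h(x,u)^2\le\sigma^c_n(x)^2\Big(1+\sigma^{-2}\sum_{t\le n}v_t^2\Big).$$

Taking suprema proves the first claim.

For the second, let $I_t=\log\det V_t-\log\det V_{t-1}$. The eigenvalues of $V_{t-1}^{-1/2}V_tV_{t-1}^{-1/2}$ are at least one and have product $e^{I_t}$. Thus $V_t\preceq e^{I_t}V_{t-1}$, and $s_t^2\le e^{I_t}v_t^2$. At most $2\gamma_{nK}$ rounds have $I_t>1$. The other rounds contribute at most $eW^2\sum v_t^2$. $\square$

We can now bound how much the inner loop reveals.

**Lemma 5.** *On $\mathcal S\cap\mathcal N\cap\{\bar\sigma^c_{T_1}\le4\Delta\}$, the reference run for the $w$ of Lemma 2 has*

$$R_T\ge\Delta T,\qquad\mathcal E\le\lambda^C\big(1+\log(1/\delta)/K\big).$$

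*With exact reports, $\mathcal E\le1$.*

*Proof.* By (6), every round outside $B_w$ has regret at least $2\Delta$. So $R_T\ge2\Delta(T-\Delta^{-1.8})\ge\Delta T$. Also

$$\sum_{t\le T}\big(g_w(x_t)-G(x_t)\big)^2\le C\Delta^2\Delta^{-1.8}\le1,$$

which settles the case of exact reports.

In general, let $r^{uc}_t=g_w(x_t)-f_w(x_t,u_{t,0})$. Since $0\le g_w(x_t)-m_t\le r^{uc}_t$, we have $\mathcal E\le2+2\sum_t(r^{uc}_t)^2$. The point $u_{t,0}$ maximises $U_t(x_t,\cdot)$, so (7) gives

$$r^{uc}_t\le2W_Ns_t+2N^{-2}\qquad(t\le N).\tag{10}$$

*Rounds $t\le T_1$.* The function $f_w$ is bounded by a constant. So (10), Lemma 4 and (9) give

$$\sum_{t\le T_1}(r^{uc}_t)^2\le C+C\sum_{t\le T_1}\min(1,W_{T_1}^2s_t^2)\le\lambda^C\big(1+\log(1/\delta)/K\big).$$

*Rounds $t>T_1$ outside $B_w$.* For all $t>T_1$, Lemma 4 gives $\bar\sigma_{t-1}\le\lambda^C\Delta\le\Delta^{0.99}$. By (8) and (9), $\operatorname{Lip}(U_t-f_w)\le\Delta^{0.97}$. This is smaller than the slope $c\Delta^{0.8}$ in (6). So $u=0$ is the unique maximiser of both $U_t(x_t,\cdot)$ and $f_w(x_t,\cdot)$, and $r^{uc}_t=0$.

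*Rounds $t>T_1$ inside $B_w$.* Here (10) gives $r^{uc}_t\le\Delta^{0.98}$. These rounds contribute at most $\Delta^{1.96-1.8}\le1$. $\square$

*Proof of Theorem 1.* By Lemma 3 and the bound on $Q(\mathcal N\mid\mathcal S)$, the event in Lemma 5 has probability at least $Q(\mathcal S)/2$. So for some deterministic $w\in\Gamma$, the conclusions of Lemma 5 hold with probability at least

$$\frac{Q(\mathcal S)}{2|\Gamma|}\ge\exp(-C\lambda^{d+1}).$$

Lemma 1 with $h=h_w$ and $r=\Delta T$ gives the probability bounds. The statement about the expectation follows from $0\le R_T\le2T\|f\|_\infty$ and $\mathbb E\|f\|_\infty<\infty$. $\square$

## 4 Comparisons

### 4.1 The basic algorithm

For contrast, we apply the standard argument of Russo and Van Roy [17] to pc-BO(basic).

**Proposition.** *Under the SE prior, pc-BO(basic) with $\beta_t=2\log(t^{d/2+2}\pi^2/3\delta)$ has $\mathbb ER_T\le C\sqrt{T\beta_T\gamma_T}$ for every $K$.*

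*Proof.* Let $z_t=(x_t,u_{t,0})$, and let $\mathcal Z_t$ be a $t^{-1/2}$-net of $\mathcal X$ with at most $Ct^{d/2}$ points. Since $z_t$ maximises $U_t$,

$$\max f-f(z_t)\le t^{-1/2}\|\nabla f\|_\infty+\max_{z\in\mathcal Z_t}\big(f(z)-U_t(z)\big)_++\big(U_t(z_t)-f(z_t)\big).$$

The three terms have expectations at most $Ct^{-1/2}$, $|\mathcal Z_t|e^{-\beta_t/2}\le Ct^{-2}$ and $\sqrt{\beta_t}\,\mathbb E\sigma_{t-1}(z_t)$. Sum over $t$, and use Cauchy–Schwarz, (1) and $g(x_t)\ge f(z_t)$. $\square$

### 4.2 Matérn priors

The failure is not confined to analytic kernels. The next result covers the common choice $\nu=5/2$.

**Theorem 2.** *Let $k$ be a Matérn kernel with $\nu>2$, and let $f\sim GP(0,k)$. Suppose that reports are exact and that $4\log t\le\beta^c_t\le b\log(et/\delta)$. Fix $\omega$ with $\frac{4+2p/\nu}{4+p}<\omega<1$. For all large $T$ and all $\delta\in[1/T,1)$, pc-BO(nested) satisfies*

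$$\mathbb P(R_T\ge T/2)\ge\exp\big(-(\log T)^\omega\big).$$

*In particular, $\mathbb ER_T=T^{1-o(1)}$.*

*Proof.* The RKHS is the Sobolev space $H^{\nu+d/2}$ on the cube, which contains all polynomials, and the sample paths are $C^1$ [19]. A centred Gaussian measure on $C^1(\mathcal X)$ gives positive mass to every ball centred in its RKHS [18]. Write $x^{(1)}$ for the first coordinate. Then $\mathcal S'=\{\|F-x^{(1)}\|_{C^1}\le1/8\}$ has a positive probability that does not depend on $T$.

Let $x^\circ=(1,\dots,1)$ and $A=\{x:x^{(1)}\le1/2\}$. In the reference run, the bound $|G-\mu^c_{t-1}|\le\sqrt{\beta^c_t}\,\sigma^c_{t-1}$ holds at $x^\circ$ and at $x_t$ for all $t\ge t_0$, except with probability $2\sum_{t\ge t_0}t^{-2}$. Choose a constant $t_0$ that makes this at most $Q(\mathcal S')/2$. We work on the part of $\mathcal S'$ where these bounds hold.

If $t_0\le t\le T$ and $x_t\in A$, then

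$$7/8\le U^c_t(x^\circ)\le U^c_t(x_t)\le5/8+2\sqrt{\beta^c_t}\,\sigma^c_{t-1}(x_t),$$

so $\sigma^c_{t-1}(x_t)^2\ge c/L$. As in the lenient regret analysis of [16], (1) shows that the number $n$ of such rounds satisfies $n\le CL\gamma^c_n$. For any fixed $0<\nu'<\nu$, we have $\gamma^c_n\le Cn^{p/(2\nu'+p)}$ (see the supplementary material). Thus $A$ is visited at most $CL^{1+p/(2\nu')}$ times.

Define $\rho$ by $\rho^{-(p+4)}=L^{1+p/(2\nu')}$, and fix $\Theta(\rho^{-p})$ disjoint balls $B_w\subset A$ of radius $\rho$. One of them is visited at most $C\rho^{-4}$ times. So some deterministic $w$ has this property, together with $\mathcal S'$, with probability at least $c\rho^p$. Take

$$h=|u|_1\big(3-4|x-w|^2/\rho^2\big),\qquad\|h\|\le C\rho^{-2}.$$

On $\mathcal S'$, the profile $g$ of $F+h$ satisfies $g=G\le9/8$ outside $B_w$. It also satisfies $0\le g-G\le4q$ inside $B_w$, and $\max g\ge23/8$. Hence $R_T\ge T/2$ and $\mathcal E\le C\rho^{-4}$ with probability at least $c\rho^p$. Lemma 1 gives

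$$\mathbb P(R_T\ge T/2)\ge\exp(-C\rho^{-4}),\qquad\rho^{-4}=L^{(4+2p/\nu')/(4+p)}.$$

Taking $\nu'$ close to $\nu$ completes the proof. $\square$

### 4.3 Other outer loops

An *outer rule* is any rule that chooses $x_t$ from the earlier pairs $(x_s,g(x_s)+\epsilon_s)$. It may be randomised and may know $T$.

**Theorem 3.** *Let $k$ be the SE kernel or a Matérn kernel with $\nu>2$, and fix $B>0$. Then*

$$\inf_{\text{outer rules}}\ \sup_{\|f\|\le B}\mathbb ER_T=\Theta\big(T^{(p+2)/(p+4)}\big).$$

This is the known exponent for twice differentiable functions [20], so an outer rule gains nothing from further smoothness of $f$. For the SE kernel, UCB on the joint space achieves $\tilde O(\sqrt T)$ on the same ball with one point per batch [21].

*Proof.* For the lower bound, let $\rho=T^{-1/(p+4)}$. For large $T$, take $M\ge\max(4,c\rho^{-p})$ disjoint balls $B_w$ of radius $\rho$ centred in $[0,1]^p$. Put

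$$f_w=c_1\psi_0\,|u|_1(\rho^2-|x-w|^2).$$

For either kernel, a small constant $c_1$ ensures $\|f_w\|\le B$. The profile $g_w$ is nonnegative, vanishes outside $B_w$, and has maximum $\Theta(\rho^2)$.

When $f=0$, Markov's inequality gives a ball that is visited at most $2T/M\le T/2$ times with probability at least $1/2$. On this event, $\sum_t g_w(x_t)^2\le C\rho^{p+4}T=C$. The likelihood ratio argument of Lemma 1, without the term $t=0$, shows that the event has probability at least $c$ under $f_w$. On it, the regret is at least $c\rho^2T$.

For the upper bound, note that the RKHS ball is bounded in $C^2$. Let $(x^*,u^*)$ maximise $f$, and round $x^*$ to the nearest point $\hat x$ of the grid $\{0,1/j,\dots,1\}^p$. Only interior coordinates move, and the corresponding partial derivatives vanish at the maximiser. So

$$g(\hat x)\ge f(\hat x,u^*)\ge\max f-Cj^{-2}.$$

Run the bandit algorithm MOSS on the $M=(j+1)^p$ grid points. Its expected regret against the best of them is at most $39\sigma\sqrt{MT}$ plus the sum of the gaps [22, Theorem 9.1]. The total is $O(\sqrt{MT}+M+Tj^{-2})$. Taking $j=\lceil T^{1/(p+4)}\rceil$ gives the claim. $\square$

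## 5 Conclusion

Under its own SE prior, with independent noise in the two loops, pc-BO(nested) has expected regret $T^{1-o(1)}$, while pc-BO(basic) has $\tilde O(\sqrt T)$. Solving the inner problem exactly does not close the gap. In the worst case over an SE ball, no outer loop that sees only noisy profile values can close it.

The results are asymptotic with large constants, and do not conflict with the short experiments in [1]. The lower bounds in Theorems 1 and 2 come from events whose probability tends slowly to zero. They leave open whether $R_T/T\to0$ with high probability for fixed $\delta$. We have also not treated Matérn priors with $\nu\le2$, or reports that reuse the noise of the inner measurements.

## Supplementary material

**Derivation of (5) and the bound on $Q(\mathcal S)$.** Write $\|h\|_{C^1}=\max(\|h\|_\infty,\|\nabla h\|_\infty)$. On the unit cube,

$$\|\psi_\alpha\|_{C^1}\le C(1+|\alpha|)\,\ell^{-|\alpha|}/\sqrt{\alpha!}.$$

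We have $\alpha!\ge|\alpha|!/d^{|\alpha|}$, and at most $(i+1)^d$ multi-indices have degree at most $i$. Therefore

$$\sum_{|\alpha|=i}(1+i)\|\psi_\alpha\|_{C^1}\le C^{i+1}/\sqrt{i!}.$$

It follows that $\sum_\alpha\|\psi_\alpha\|_{C^1}<\infty$, and that $\sum_{|\alpha|>i}|\alpha|\,\|\psi_\alpha\|_{C^1}\le e^{-i}$ for large $i$.

Taking $i=i_0$ gives the first bound in (5), and taking $i=\lceil2\log N\rceil$ gives the second. For the latter $i$, we have $\|F_N\|^2\le\sum_{|\alpha|\le i}\xi_\alpha^2\le(i+1)^di^2$ on $\mathcal S$, which gives the third.

Each constraint in $\mathcal S$ of degree at most $i_0$ has probability at least $c\Delta^2$. The remaining constraints hold together with probability at least $1-\sum_{i>i_0}(i+1)^de^{-i^2/2}\ge1/2$. By independence,

$$Q(\mathcal S)\ge\tfrac12(c\Delta^2)^{(i_0+1)^d}\ge\exp(-C\lambda^{d+1}).$$

**Derivation of the information gain bound in Theorem 2.** This bound is well known, and we include a proof for completeness. Fix a non-integer $s\in(\nu',\nu)$. The RKHS of $k_c$ is $H^{\nu+p/2}$, which embeds in the Hölder space $C^s$.

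Split $[0,1]^p$ into $J$ equal cubes. Taylor expansion about their centres approximates every function in the unit ball to within $CJ^{-s/p}$, using $CJ$ bounded linear functionals. So every $k_c(x,\cdot)$ lies within $CJ^{-s/p}$ of one fixed subspace of dimension at most $CJ$.

Projecting onto this subspace splits any $n\times n$ Gram matrix into two positive semidefinite parts. The first has rank at most $CJ$ and trace at most $n$. The second has trace at most $CnJ^{-2s/p}$. Hence

$$2\gamma^c_n\le CJ\log(1+n/\sigma^2)+CnJ^{-2s/p}.$$

Take $J=\Theta(n^{p/(2s+p)})$. Since $s>\nu'$, the logarithm is absorbed, and $\gamma^c_n\le Cn^{p/(2\nu'+p)}$.
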